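\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\msa}{\mathsf{A}}
\newcommand{\msb}{\mathsf{B}}
\newcommand{\msk}{\mathsf{K}}
\newcommand{\msm}{\mathsf{M}}
\newcommand{\mss}{\mathsf{S}}
\newcommand{\msu}{\mathsf{U}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\heat}{\mathcal{H}}
\newcolumntype{L}[1]{>{\raggedright\arraybackslash}p{#1}}

\title{Can One Chain Rule Prove the Isoperimetric Inequality\\ for Push-forward Generative Models?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
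\maketitle

\begin{abstract}
A Lipschitz image of a Gaussian distribution must put mass between its modes. The sharp form of this statement is the main theorem of Salmona et al.\ (2022), who deduce it from the Gaussian isoperimetric inequality. We give a one-page proof of the full theorem that assumes no isoperimetric result. We run the heat flow from the indicator of a set and shift its Gaussian quantile by $r/\sqrt t$. By the chain rule the result is a subsolution of the heat equation, and the second derivative test then gives the sharp bound for the $r$-extension of the set. The argument needs no intermediate functional inequality, smoothing of the initial data, integration by parts, symmetrization or stochastic calculus.
\end{abstract}

\section{Introduction}

A push-forward generative model produces a sample by drawing a vector from the standard Gaussian distribution $\mu_p=\mathrm{N}(0,\mathrm{Id}_p)$ and feeding it to a network $g:\R^p\to\R^d$. The law of the sample is $g_\#\mu_p$, where $g_\#\mu_p(\msa)=\mu_p(g^{-1}(\msa))$. \citet{salmona} showed that such a model can fit well separated modes only if the Lipschitz constant $\Lip(g)$ is large. Their bounds on $\Lip(g)$, on the total variation distance and on the Kullback-Leibler divergence all come from one isoperimetric theorem for $g_\#\mu_p$, restated below as Theorem~\ref{thm:main}.

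Their proof pulls sets back through $g$ and quotes the Gaussian isoperimetric inequality of \citet{sudakov} and \citet{borell75}. That inequality is the case $g=\mathrm{Id}$ of the theorem and carries all of its difficulty. To simplify the proof, one therefore has to simplify Gaussian isoperimetry itself.

\paragraph{Contributions of the paper.}
In Section~\ref{sec:main} we derive Theorem~\ref{thm:main} from a single observation. Let $\Phi$ be the normal distribution function and let $h$ be the heat flow of the indicator of a set. Then
\[
\Phi\big(\Phi^{-1}(h)+r/\sqrt t\,\big)\quad\text{is a subsolution of the heat equation for every } r>0 .
\]
This lets us work with the given sets and the given distance $r$ from start to finish. Earlier heat flow proofs first establish a different inequality and then recover isoperimetry from it by limiting arguments. Section~\ref{sec:compare} lists the steps that are saved. The complete proof is in Appendix~\ref{sec:proofs} and uses none of the results that we cite.

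\section{Related Works}

The first proofs of Gaussian isoperimetry \citep{sudakov,borell75} take a limit of the isoperimetric inequality on spheres. \citet{ehrhard} symmetrizes directly in Gauss space, and \citet{bbj} use geometric measure theory. \citet{bobkov97} obtains a functional form from a two-point inequality and the central limit theorem. This functional form has short proofs by semigroups \citep{bl,ledoux} and by martingales \citep{chl,bm}, and \citet{koirala} has recently carried the semigroup proof over to Ricci flows. Isoperimetry is also a limit of Borell's noise stability inequality, for which see \citet{mn} and \citet{eldan}.

Two lines of work are closest to ours, and we borrow from both. The first concerns the fact that $\Phi^{-1}(h)$ is $t^{-1/2}$-Lipschitz. This bound, our Lemma~\ref{lem:grad}, is due to \citet{bl}. We prove it by the classical remark that half-spaces have the largest Gaussian barycenter, which also drives the argument of \citet{eldan}. The bound is known to lead to isoperimetry through the functional inequality of \citet{bobkov96}, as we recall in Section~\ref{sec:compare}. Our subsolution is itself a familiar expression: it is the right-hand side of inequality (18) in \citet{bgl}. There, that inequality is deduced from a local form of Bobkov's inequality, and only afterwards combined with the Lipschitz bound.

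The second is the proof of Ehrhard's inequality by \citet{borell03}, streamlined by \citet{bh}; see also the appendix of \citet{vence}. From it we take the idea of writing the heat equation in the variable $\Phi^{-1}(h)$ and applying a maximum principle. Borell evolves three functions and works on $\R^p\times\R^p$ with a degenerate elliptic operator, whereas we stay on $\R^p$ with the ordinary Laplacian. To our knowledge, what is new here is the subsolution property (Corollary~\ref{cor:sub}) and the direct proof that it gives.

\section{Push-forward measures and the heat flow}
\label{sec:main}

Let $\varphi(s)=(2\pi)^{-1/2}e^{-s^2/2}$ and $\Phi(s)=\int_{-\infty}^s\varphi$, with the usual conventions $\Phi^{-1}(0)=-\infty$, $\Phi^{-1}(1)=+\infty$ and $\varphi(\pm\infty)=0$. We write $d(\cdot,\cdot)$ for the Euclidean distance between points or sets. The $r$-extension of a Borel set $\msa\subset\R^d$, and its surface area for a probability measure $\nu$, are\footnote{The set $\msa_r$ is analytic, hence measurable for the completion of $\nu$. For $r>0$ we in fact bound the mass of its open subset $\{d(\cdot,\msa)<r\}$.}
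\[
\msa_r=\{y:\ \|y-a\|\le r\text{ for some }a\in\msa\},\qquad
\nu^+(\partial\msa)=\liminf_{r\to0^+}\frac{\nu(\msa_r)-\nu(\msa)}{r}.
\]
Our goal is the following result, which is Theorem 1 of \citet{salmona}.

\begin{theorem}\label{thm:main}
Let $g:\R^p\to\R^d$ be Lipschitz.\footnote{Inequality \eqref{eq:ext} presupposes $\Lip(g)>0$, and we assume this from now on. If $g$ is constant, then $g_\#\mu_p(\msa)\in\{0,1\}$ and the right-hand side of \eqref{eq:area} vanishes.} Every Borel set $\msa\subset\R^d$ satisfies
\begin{equation}\label{eq:area}
\Lip(g)\,(g_\#\mu_p)^+(\partial\msa)\ge\varphi\big(\Phi^{-1}(g_\#\mu_p(\msa))\big),
\end{equation}
and, for all $r\ge0$,
\begin{equation}\label{eq:ext}
g_\#\mu_p(\msa_r)\ge\Phi\big(r/\Lip(g)+\Phi^{-1}(g_\#\mu_p(\msa))\big).
\end{equation}
\end{theorem}

\begin{proof}[Sketch of proof]
The preimages of $\msa$ and of $\{d(\cdot,\msa)\ge r\}$ are at distance at least $r/\Lip(g)$. Theorem~\ref{thm:two} below then gives \eqref{eq:ext}, and \eqref{eq:area} follows as $r\to0$.
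\end{proof}

Both bounds are attained when $g$ is a coordinate and $\msa$ is a half-line. We now construct the subsolution, and then use it to compare two separated sets.

\subsection{Shifting the Gaussian quantile}

Let $Z\sim\mu_p$ and let $\heat=\partial_t-\frac12\Delta$ be the heat operator. For a Borel set $\msk\subset\R^p$, $t>0$ and $x\in\R^p$, put
\[
h_\msk(t,x)=\PP(x+\sqrt t\,Z\in\msk)=(2\pi t)^{-p/2}\int_\msk e^{-\|y-x\|^2/(2t)}\,\rmd y .
\]
Differentiating under the integral shows that $h_\msk$ is smooth and that
\begin{equation}\label{eq:heat}
\heat h_\msk=0,\qquad \sqrt t\,\nabla h_\msk(t,x)=\E\big[Z\,\mathbf 1_\msk(x+\sqrt t\,Z)\big].
\end{equation}
If $\msk$ is bounded and $\mu_p(\msk)>0$, then $0<h_\msk<1$, so $\Phi^{-1}(h_\msk)$ is smooth as well.

\begin{lemma}\label{lem:grad}
Let $\msk$ be a bounded Borel set with $\mu_p(\msk)>0$, and let $u=\Phi^{-1}(h_\msk)$. Then $t\|\nabla u\|^2<1$ on $(0,\infty)\times\R^p$.
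\end{lemma}

\begin{proof}[Sketch of proof]
By \eqref{eq:heat}, a directional derivative of $h_\msk$ is the integral of a linear function over a set of mass $\Phi(u)$. Such an integral is largest for a half-space.
\end{proof}

For the half-space $\msk=\{x_1\le c\}$ we would have $u=(c-x_1)/\sqrt t$, so extending $\msk$ by $r$ would add $r/\sqrt t$ to $u$. For a bounded set, the same shift produces a strict subsolution.

\begin{corollary}\label{cor:sub}
Let $u$ be as in Lemma~\ref{lem:grad}, let $r>0$, and set $F=\Phi(u+r/\sqrt t)$. Then
\begin{equation}\label{eq:sub}
\heat F=\frac{r}{2t^{3/2}}\;\varphi\big(u+r/\sqrt t\big)\,\big(t\|\nabla u\|^2-1\big)<0 .
\end{equation}
\end{corollary}

\begin{proof}[Sketch of proof]
Apply the chain rule to $\Phi(u)$ and to $\Phi(u+r/\sqrt t)$. The shift does not change spatial derivatives, so the terms in $\partial_tu$ and $\Delta u$ can be eliminated.
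\end{proof}

\subsection{Upper bounding the masses of two separated sets}

The next statement is the classical two-set form of Gaussian isoperimetry, for bounded sets.

\begin{theorem}\label{thm:two}
Let $\msk,\msm\subset\R^p$ be bounded Borel sets and let $0<r<d(\msk,\msm)$. Then
\begin{equation}\label{eq:two}
\Phi\big(\Phi^{-1}(\mu_p(\msk))+r\big)+\mu_p(\msm)\le1 .
\end{equation}
\end{theorem}

\begin{proof}[Sketch of proof]
The left-hand side is the value of $F+h_\msm$ at $(t,x)=(1,0)$. Both terms are at most $1$, and one of them is small when $t\to0$ or $\|x\|\to\infty$. If the sum exceeded $1$, it would therefore attain a maximum on $(0,1]\times\R^p$. This is ruled out by \eqref{eq:sub}.
\end{proof}

The separation of the sets is used only near $t=0$, where a crude tail bound for $\|Z\|$ is enough. The constants in that bound depend on $p$, but they serve only to show that a maximum exists. This is why the conclusion is sharp and dimension free.

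\section{Comparison with earlier proofs}
\label{sec:compare}

Table~\ref{tab:compare} shows what the short proofs known to us need in order to reach \eqref{eq:ext} for all Borel sets. The pull-back through $g$ is common to all of them and is omitted.

\begin{table}[ht]
\centering\small
\begin{tabular}{L{0.19\textwidth}L{0.17\textwidth}L{0.27\textwidth}L{0.24\textwidth}}
\toprule
Proof & Auxiliary inequality & Main step & Return to extensions of sets\\
\midrule
\citet{bobkov97} & Bobkov's inequality & Two-point inequality, tensorization, central limit theorem & Approximate indicators, then integrate in $r$\\[3pt]
\citet{bl}; \citet{ledoux}; \citet{bm} & Bobkov's inequality & Evolution of $\sqrt{I(f)^2+\|\nabla f\|^2}$, with $I=\varphi\circ\Phi^{-1}$, or of a martingale analogue & Approximate indicators, then integrate in $r$\\[3pt]
\citet{borell03}; \citet{bh} & Functional Ehrhard inequality & Degenerate maximum principle for three functions on $\R^{2p}$ & Approximate indicators, then take a limit of large balls\\[3pt]
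\citet{eldan} & Noise stability & Time change and coupling of two martingales & Let the noise vanish, then integrate in $r$\\[3pt]
This paper & None & Identity \eqref{eq:sub} and the second derivative test on $\R^p$ & Intersect the sets with a ball and let it grow\\
\bottomrule
\end{tabular}
\caption{Routes to the sharp bound on extensions.}\label{tab:compare}
\end{table}

\paragraph{The shortest earlier route.}
The most demanding comparison is with an argument that also starts from Lemma~\ref{lem:grad}, and which we attribute from memory to \citet{bl}. If $Q_t$ is the Ornstein-Uhlenbeck semigroup and $f$ is smooth with values in a compact subinterval of $(0,1)$, then
\begin{align*}
I\Big(\int f\,\rmd\mu_p\Big)-\int I(f)\,\rmd\mu_p
&=\int_0^\infty\!\!\int\frac{\|\nabla Q_tf\|^2}{I(Q_tf)}\,\rmd\mu_p\,\rmd t\\
&\le\int_0^\infty\frac{e^{-t}\,\rmd t}{\sqrt{e^{2t}-1}}\int\|\nabla f\|\,\rmd\mu_p=\int\|\nabla f\|\,\rmd\mu_p .
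\end{align*}
Like our proof, this uses the gradient bound and a chain rule. To reach \eqref{eq:ext} it needs five further ingredients: (i) integration by parts for the generator, (ii) convergence of $Q_tf$ to equilibrium, (iii) the commutation $\|\nabla Q_tf\|\le e^{-t}Q_t\|\nabla f\|$, (iv) approximation of indicators, to obtain a bound on surface areas, and (v) integration of that bound along the family of extensions. In our proof these five are replaced by the derivative test at a single maximum point, whose existence follows from Markov's inequality.

\section{Discussion}

We have proved both inequalities of Theorem~\ref{thm:main} for all dimensions, all Lipschitz maps and all Borel sets, with the sharp constants. The main theorem of \citet{salmona}, and with it the Gaussian isoperimetric inequality, thus rests on one page of calculus.

The argument is short partly because it aims only at extensions of sets. The proofs of \citet{borell03} and \citet{eldan} establish stronger inequalities, which we do not recover, and we have not characterized the cases of equality.

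\newpage
\appendix
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{equation}{0}

\section{Proofs of the theoretical results}
\label{sec:proofs}

The proofs follow the order of the statements. The first reduces Theorem~\ref{thm:main} to Theorem~\ref{thm:two}, and the other three prove Theorem~\ref{thm:two} from \eqref{eq:heat}.

\subsection{Proof of Theorem~\ref{thm:main}}

Write $\nu=g_\#\mu_p$ and $L=\Lip(g)$. We may assume $0<\nu(\msa)<1$ and $r>0$, since the other cases are trivial. Let $\msu=\{d(\cdot,\msa)<r\}\subset\msa_r$. If $z\in g^{-1}(\msa)$ and $z'\in g^{-1}(\msu^c)$, then $r\le\|g(z)-g(z')\|\le L\|z-z'\|$. So Theorem~\ref{thm:two} applies to the intersections of these two preimages with the centered ball of radius $n$, with any $s\in(0,r/L)$ in place of $r$. Letting $n\to\infty$ and then $s\to r/L$ gives
\[
\Phi\big(\Phi^{-1}(\nu(\msa))+r/L\big)\le1-\nu(\msu^c)\le\nu(\msa_r),
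\]
which is \eqref{eq:ext}. As in \citet{salmona}, we obtain \eqref{eq:area} by subtracting $\nu(\msa)$, dividing by $r$ and letting $r\to0$. \qed

\subsection{Proof of Lemma~\ref{lem:grad}}

Fix $(t,x)$ and a unit vector $e$, and write $u$ for $u(t,x)$. Set
\[
\xi=\langle Z,e\rangle,\qquad \chi=\mathbf 1_\msk(x+\sqrt t\,Z),\qquad \chi'=\mathbf 1_{\{\xi+u>0\}} .
\]
Then $\E\chi=\E\chi'=\Phi(u)$ and $\E[\xi\chi']=\varphi(u)$, while \eqref{eq:heat} gives $\E[\xi\chi]=\sqrt t\,\varphi(u)\langle\nabla u,e\rangle$. Hence
\[
\varphi(u)\big(1-\sqrt t\,\langle\nabla u,e\rangle\big)=\E\big[(\xi+u)(\chi'-\chi)\big].
\]
The integrand is nonnegative by the definition of $\chi'$. It is positive when $\chi'=1$ and $\chi=0$, an event of positive probability because $\msk$ is bounded. Thus $\sqrt t\,\langle\nabla u,e\rangle<1$ for every unit vector $e$. \qed

\subsection{Proof of Corollary~\ref{cor:sub}}

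Since $\varphi'(s)=-s\varphi(s)$, every smooth function $v$ satisfies
\[
\heat\,\Phi(v)=\varphi(v)\big(\heat v+\tfrac12v\|\nabla v\|^2\big).
\]
For $v=u$ the bracket vanishes, because $\heat h_\msk=0$. Replacing $u$ by $u+r/\sqrt t$ adds to the bracket the quantity
\[
-\frac{r}{2t^{3/2}}+\frac{r}{2\sqrt t}\,\|\nabla u\|^2 .
\]
This is the identity in \eqref{eq:sub}, and Lemma~\ref{lem:grad} gives the sign. \qed

\subsection{Proof of Theorem~\ref{thm:two}}

We use two tail bounds. First, by definition, any nonempty Borel set $\msb$ satisfies
\begin{equation}\label{eq:far}
h_\msb(t,x)\le\PP\big(\|Z\|\ge d(x,\msb)/\sqrt t\,\big).
\end{equation}
Second, if $0<a<b$, then
\begin{equation}\label{eq:tail}
\PP(\|Z\|\ge bs)\le\Phi(-as)\qquad\text{for all large }s .
\end{equation}
Indeed, take $c\in(a,b)$. Markov's inequality for $\exp[c^2\|Z\|^2/(2b^2)]$ bounds the left-hand side by $(1-c^2/b^2)^{-p/2}e^{-c^2s^2/2}$, and the right-hand side is at least $\varphi(as+1)$.

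Inequality \eqref{eq:two} is trivial unless both sets have positive measure, so we assume that they do. Let $u$ and $F$ be as in Corollary~\ref{cor:sub}, and let $G=F+h_\msm$. The left-hand side of \eqref{eq:two} is $G(1,0)$. Suppose that it equals $1+\varepsilon$ with $\varepsilon>0$. We claim that the nonempty set
\[
\mss=\{(t,x)\in(0,1]\times\R^p:\ G(t,x)\ge1+\varepsilon\}
\]
is compact.

Since $F$ and $h_\msm$ are at most $1$, both are at least $\varepsilon$ on $\mss$. Choose $R$ with $\PP(\|Z\|\ge R)<\varepsilon$. By \eqref{eq:far} we have $d(x,\msm)\le R\sqrt t$ on $\mss$, so $\mss$ is bounded. Next fix $r<a<b<d(\msk,\msm)$. If $(t,x)\in\mss$ and $t$ is below a threshold independent of $x$, then $d(x,\msk)\ge d(\msk,\msm)-R\sqrt t\ge b$, and \eqref{eq:far} and \eqref{eq:tail} give $u(t,x)\le-a/\sqrt t$. It follows that
\[
\varepsilon\le F(t,x)\le\Phi\big((r-a)/\sqrt t\,\big),
\]
which fails for small $t$. Hence $\mss\subset[t_0,1]\times\R^p$ for some $t_0>0$. As $G$ is continuous there, $\mss$ is closed, and the claim follows.

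The maximum of $G$ on $\mss$ is therefore attained, and it is also the maximum of $G$ on $(0,1]\times\R^p$. At a maximum point we have $\Delta G\le0$, and comparison with earlier times gives $\partial_tG\ge0$. So $\heat G\ge0$ at that point. But $\heat G=\heat F<0$ everywhere by \eqref{eq:heat} and \eqref{eq:sub}, a contradiction. \qed

\end{document}
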